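# One Descent Inequality for ZorBA: A Short Proof of the Standard and Dimension-free Convergence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—ZorBA is a zeroth-order federated fine-tuning method in which each client updates only some blocks of a model. Meng, Tang, and Wong gave a standard and a dimension-free convergence bound for it. Their two derivations rest on three imported lemmas and, in the dimension-free case, on an approximate Taylor expansion. In this paper, we obtain both bounds, with the original constants and learning rates, from one elementary descent inequality. We write the aggregation weights as diagonal matrices that sum to the identity. Convexity then controls the finite-difference error, and the triangle inequality reduces the curvature term to one scalar moment on the sphere. No smoothed objective or covariance identity is needed. The proof covers the small-perturbation regime of the original analysis, and it covers every perturbation size when the mini-batch losses are smooth.

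## I. Introduction

Zeroth-order optimization replaces gradients with differences of loss values along random directions [2], [3]. It allows a large language model to be fine-tuned without backpropagation [4]. In federated learning, clients that share their directions need to exchange only scalars [5]. ZorBA, introduced by Meng, Tang, and Wong [1], also lets each client update its own subset of the model's blocks. The main theoretical result of [1] is a dimension-free convergence bound (its Theorem 2), which accompanies a standard bound (its Theorem 1). Both depend on the block allocation through a single number $\Lambda$.

However, the analysis in [1] requires a bias estimate for Gaussian smoothing from [2] and two moment formulas adapted from [4]. One formula is used for the standard bound. The other describes the full second-moment matrix of the step, and is used in a second derivation for the dimension-free bound. That derivation starts from a Taylor approximation whose error is not estimated.

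Several works treat parts of this setting. Malladi *et al.* [4] introduced the local effective-rank condition and combined it with fourth moments on the sphere, in the limit of vanishing perturbations. Li *et al.* [5] treated finite perturbations in federated learning with all blocks active. Akiyama [6] replaced the effective-rank condition with a pointwise trace-norm condition for a single objective. For first-order methods, Zhou *et al.* [7] analyzed block-wise averaging through the least number of clients covering a parameter, and Shulgin and Richtárik [8] described submodels by diagonal matrices. We know of no proof of the ZorBA bounds other than that in [1].

This leads to the following question: *Can both bounds be derived together, from first principles, with no loss in the constants?* There are two obstacles. (i) Different blocks average over different clients, while the Hessian couples the blocks. (ii) A finite-difference step can leave the ball on which the Hessian is controlled. Our contributions are as follows:

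- We prove both bounds by one argument. The standard bound is the case in which the Hessian bound is $L\mathbf I$.
- We resolve (i) by a triangle inequality over the clients, so the second-moment matrix of the step is never formed. We resolve (ii) by a one-variable integration. None of the lemmas of [1] is assumed.
- We give an explicit meaning to a sufficiently small perturbation, and show by an example that some restriction of this kind is necessary.

The outer scheme of one-step descent followed by telescoping is the usual one for biased gradient methods [3], [9], and is also used in [1]. Splitting a finite difference into a derivative and a remainder is standard [2]. The spherical moment that we compute is classical and underlies [4].

Section II describes the algorithm. Section III contains the lemmas and the two bounds, and Section IV concludes. The common proof of the bounds is completed in the Appendix.

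*Notations*: Bold lower and upper case letters denote vectors and matrices. For $\mathbf H\succeq0$, we write $\|\mathbf x\|_{\mathbf H}^2=\mathbf x^\intercal\mathbf H\mathbf x$. We write $x_+=\max\{x,0\}$, and $\mathbb E_t$ for the expectation given the history before round $t$. Sums over $n$ and $q$ run from $1$ to $N$ and from $1$ to $Q$, respectively.

## II. ZorBA

There are $N$ clients. Client $n$ has a finite dataset, a mini-batch loss $F_n(\mathbf w;\boldsymbol\xi_n)$ on $\mathbb R^d$, and an expected loss $f_n=\mathbb E F_n(\cdot\,;\boldsymbol\xi_n)$. The global loss $f=\frac1N\sum_nf_n$ has a minimizer $\mathbf w^\star$. The algorithm starts from a fixed model $\bar{\mathbf w}^1$ and runs for $T$ rounds.

**Heterogeneous Block Activation:** The coordinates are divided into $M$ blocks. Let $a_{m,n}\in\{0,1\}$ indicate whether client $n$ updates block $m$. Every block is updated by some client. Let $\mathbf D_n$ be the diagonal matrix whose entries on block $m$ equal $a_{m,n}/\sum_{n'}a_{m,n'}$, and let $\lambda_n\le1$ be its largest entry. Then

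$$
\mathbf D_n\succeq0,\qquad \sum_n\mathbf D_n=\mathbf I,\qquad \Lambda=\sum_n\lambda_n^2, \tag{1}
$$

where $\Lambda$ is the quantity $\Lambda(\mathbf A)$ of [1]. We put $K=N\Lambda$. Since $\sum_n\lambda_n\ge1$, we have $1\le K\le N^2$.

**Shared Random Seeds:** In each round, all clients use the same directions $\mathbf v_1,\dots,\mathbf v_Q$, which are uniform on the sphere of radius $\sqrt d$. Each client draws a mini-batch $\boldsymbol\xi_n$. These draws are independent of each other and of the past. The matrix $\mathbf P=\frac1Q\sum_q\mathbf v_q\mathbf v_q^\intercal$ has mean $\mathbf I$.

**Fine-tuning Process:** For a perturbation size $\mu>0$, client $n$ reports the scalars

$$
\rho_{q,n}=\frac{F_n(\bar{\mathbf w}^t+\mu\mathbf v_q;\boldsymbol\xi_n)-F_n(\bar{\mathbf w}^t;\boldsymbol\xi_n)}{\mu}.
$$

With learning rate $\eta>0$, block-wise averaging gives the update

$$
\bar{\mathbf w}^{t+1}=\bar{\mathbf w}^t-\eta\mathbf u,\qquad \mathbf u=\frac1Q\sum_{q,n}\rho_{q,n}\mathbf D_n\mathbf v_q. \tag{2}
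$$

**Remark 1.** Where the description of the algorithm in [1] differs from its analysis, we follow the analysis. Frozen blocks keep their values in the forward pass, and the bounds are in expectation, as in the appendix of [1]. The directions are fresh and have length $\sqrt d$, as the formulas taken from [4] require. Section II of [1] instead describes a fixed pool of unit vectors. The bounds cannot hold for that version in general: unit vectors shrink the mean step by a factor of $d$, and a pool of fewer than $d$ vectors confines the iterates to a proper affine subspace.

## III. Theoretical Analysis of ZorBA

We use the three assumptions of [1], for all $n$ and $\mathbf w$.

**Assumption 1.** *The losses are continuously differentiable, and $f_n$ is $L$-smooth, i.e., $\nabla f_n$ is $L$-Lipschitz.*

**Assumption 2.** $\mathbb E\|\nabla F_n(\mathbf w;\boldsymbol\xi_n)-\nabla f_n(\mathbf w)\|^2\le\sigma^2$.

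**Assumption 3.** $\|\nabla f_n(\mathbf w)-\nabla f(\mathbf w)\|^2\le\sigma_G^2$.

Fix a round $t$. Let $\mathbf g_n=\nabla F_n(\bar{\mathbf w}^t;\boldsymbol\xi_n)$ and $e_{q,n}=\rho_{q,n}-\langle\mathbf g_n,\mathbf v_q\rangle$. Then

$$
\mathbf u=\mathbf z+\mathbf r,\qquad \mathbf z=\sum_n\mathbf D_n\mathbf P\mathbf g_n,\qquad \mathbf r=\frac1Q\sum_{q,n}e_{q,n}\mathbf D_n\mathbf v_q. \tag{3}
$$

The theorems of [1] include among their hypotheses moment formulas for the limit $\mu\to0$, which discard $\mathbf r$. We only need $\mathbf r$ to be small. Call $\mu$ *admissible* if, almost surely in every round $t\le T$,

$$
\|\mathbf r\|^2\le\tfrac14\mu^2L^2d^3+\tfrac1{30}\Lambda\sigma^2. \tag{4}
$$

Let $G(\mathbf w)=\max_{n,\boldsymbol\xi_n}\|\nabla F_n(\mathbf w;\boldsymbol\xi_n)\|$ and $\delta=\frac12\mu L(d+3)^{3/2}$.

**Lemma 1.** (Finite differences) *Under Assumptions 1 and 2, we have $\|\mathbf z\|\le dG(\bar{\mathbf w}^t)$ and $\|\mathbb E_t\mathbf r\|\le\delta$. Given the problem, $\eta$, and $T$, every sufficiently small $\mu$ is admissible. If the mini-batch losses are $L$-smooth, every $\mu>0$ is admissible.*

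*Proof.* For any scalars $x_{q,n}$, each diagonal entry of $\sum_nx_{q,n}\mathbf D_n$ is a convex combination of them, by (1). Hence

$$
\Big\|\frac1Q\sum_{q,n}x_{q,n}\mathbf D_n\mathbf v_q\Big\|\le\sqrt d\,\max_{q,n}|x_{q,n}|. \tag{5}
$$

Taking $x_{q,n}=\langle\mathbf g_n,\mathbf v_q\rangle$ bounds $\mathbf z$. The mean of $e_{q,n}$ over $\boldsymbol\xi_n$ is a first-order Taylor remainder of $f_n$ divided by $\mu$, so its absolute value is at most $\mu Ld/2$. Thus (5) gives $\|\mathbb E_t\mathbf r\|\le\delta$.

If the mini-batch losses are $L$-smooth, then $|e_{q,n}|\le\mu Ld/2$, and (5) gives (4). This includes the case $\sigma=0$, in which $\nabla F_n=\nabla f_n$.

Finally, let $\sigma>0$ and $\mu\le1$. By the mean value theorem, $\rho_{q,n}=\langle\nabla F_n(\mathbf w';\boldsymbol\xi_n),\mathbf v_q\rangle$ for some $\mathbf w'$ within $\mu\sqrt d$ of $\bar{\mathbf w}^t$. By (5) and induction on $t\le T$, all these points and iterates lie in a compact set that depends neither on $\mu$ nor on the draws. The finitely many mini-batch gradients are uniformly continuous there. So $e_{q,n}\to0$ uniformly as $\mu\to0$, and (4) follows. ∎

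Next, consider a matrix $\mathbf H$ and a number $\kappa\ge1$ such that

$$
0\preceq\mathbf H\preceq L\mathbf I,\qquad \operatorname{Tr}\mathbf H\le\kappa L. \tag{6}
$$

We define

$$
\alpha=\frac{d(\kappa+2)}{d+2},\qquad \gamma=\frac{\alpha+Q-1}{Q}. \tag{7}
$$

Then $\alpha\ge3d/(d+2)\ge1$, and so $1\le\gamma\le\alpha$.

**Lemma 2.** (Curvature for one client) *Under (6), every fixed vector $\mathbf y$ satisfies*

$$
\mathbb E\|\mathbf D_n\mathbf P\mathbf y\|_{\mathbf H}^2\le\gamma L\lambda_n^2\|\mathbf y\|^2 .
$$

*Proof.* Put $\mathbf B=\mathbf D_n\mathbf H\mathbf D_n$ and $\ell=L\lambda_n^2$. Then $\mathbf B\preceq\ell\mathbf I$ and $\operatorname{Tr}\mathbf B=\sum_i(\mathbf D_n)_{ii}^2H_{ii}\le\kappa\ell$. For a standard Gaussian vector $\mathbf x$, expanding in an eigenbasis of $\mathbf B$ gives

$$
\mathbb E\big[\langle\mathbf y,\mathbf x\rangle^2\|\mathbf x\|_{\mathbf B}^2\big]=\|\mathbf y\|^2\operatorname{Tr}\mathbf B+2\|\mathbf y\|_{\mathbf B}^2\le(\kappa+2)\ell\|\mathbf y\|^2 .
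$$

The length and direction of $\mathbf x$ are independent, and $\mathbb E\|\mathbf x\|^4=d(d+2)$. Replacing $\mathbf x$ by $\mathbf v_q$ therefore multiplies this expectation by $d/(d+2)$. Thus each of the $Q$ diagonal terms of $\mathbb E\|\sum_q\langle\mathbf y,\mathbf v_q\rangle\mathbf v_q\|_{\mathbf B}^2$ is at most $\alpha\ell\|\mathbf y\|^2$. By independence, each of the other $Q(Q-1)$ terms equals $\|\mathbf y\|_{\mathbf B}^2\le\ell\|\mathbf y\|^2$. Dividing by $Q^2$ proves the claim. ∎

To state the bounds, we write

$$
S_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2,\qquad \Delta=f(\bar{\mathbf w}^1)-f(\mathbf w^\star).
$$

**Theorem 1.** (Standard bound [1, Theorem 1]) *Suppose that Assumptions 1–3 hold, $\mu$ is admissible, and $\eta\le\frac1{2LdN^2}$. Then*

$$
\Omega\,S_T\le\frac\Delta T+\Theta_1\Lambda, \tag{8}
$$

*where*

$$
\Omega=\frac\eta2-\frac{3L\eta^2(d+Q-1)N}{2Q}\Lambda,\qquad
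\Theta_1=\eta N(\sigma_G^2+\delta^2)+\frac{3L\eta^2(d+Q-1)N}{2Q}(\sigma_G^2+\sigma^2).
$$

*Sketch of proof.* Smoothness gives a quadratic upper bound on $f$ with $\mathbf H=L\mathbf I$ and $\kappa=d$. We control its linear term by (1) and Lemma 1, and its quadratic term by Lemma 2. The full proof is in the Appendix.

In [1], inequality (8) appears divided by $\Omega$. This presupposes $\Omega>0$, which holds, for example, when $\eta<1/(3LdN^2)$. The main text of [1] also has an extra sum over $t$ in the first term. We prove the stronger form without it, as in the appendix of [1].

The dimension-free bound uses the following condition from [4].

**Condition 1.** *At each iterate $\bar{\mathbf w}^t$, there is a matrix $0\preceq\mathbf H\preceq L\mathbf I$ of effective rank $\operatorname{Tr}\mathbf H/\|\mathbf H\|_{op}\le\kappa$ such that $\nabla^2f\preceq\mathbf H$ on the ball of radius $R=\eta dG(\bar{\mathbf w}^t)$ around $\bar{\mathbf w}^t$.*

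Effective rank is a notion for positive semidefinite matrices and is at least one. We therefore read $\mathbf H\succeq0$ and $\kappa\ge1$ as part of the condition, although [1] does not write them out. In particular, (6) holds. The next lemma applies to steps of any length.

**Lemma 3.** (Leaving the ball) *Under Assumption 1 and Condition 1, for $\mathbf w=\bar{\mathbf w}^t$ and every $\mathbf x$,*

$$
f(\mathbf w+\mathbf x)\le f(\mathbf w)+\langle\nabla f(\mathbf w),\mathbf x\rangle+\tfrac12\|\mathbf x\|_{\mathbf H}^2+\tfrac L2(\|\mathbf x\|-R)_+^2 . \tag{9}
$$

*Proof.* Let $\mathbf x\ne\mathbf 0$, $\varphi(s)=f(\mathbf w+s\mathbf x)$, and $s_0=\min\{1,R/\|\mathbf x\|\}$. Using the Hessian bound up to $s_0$ and smoothness beyond it gives

$$
\varphi'(s)-\varphi'(0)\le s\|\mathbf x\|_{\mathbf H}^2+L\|\mathbf x\|^2(s-s_0)_+ .
$$

Integrating over $s\in[0,1]$ yields (9). ∎

**Theorem 2.** (Dimension-free bound [1, Theorem 2]) *Suppose that Assumptions 1–3 and Condition 1 hold, $\mu$ is admissible, and $\eta\le\frac{d+2}{2LdN^2(\kappa+2)}$. Then*

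$$
S_T\le\frac{\Delta}{\Phi T}+\frac{\Theta_2}{\Phi}\Lambda, \tag{10}
$$

*where*

$$
\Phi=\frac\eta2-\frac{d\eta^2NL(\kappa+2)}{2(d+2)}\Lambda\ge\frac\eta4,\qquad
\Theta_2=\eta N(\sigma_G^2+\delta^2)+\frac{d\eta^2L(\kappa+2)\sigma^2}{2(d+2)} .
$$

*Sketch of proof.* The calculation is the one for Theorem 1, with the matrix $\mathbf H$ of Condition 1. By Lemma 1, the step leaves the ball by at most $\eta\|\mathbf r\|$, and Lemma 3 accounts for this. The full proof is in the Appendix.

**Remark 2.** Avoiding the matrix identity [1, Lemma 3] also closes a gap, since that identity does not hold as written. For identical noiseless clients with all blocks active, the step does not depend on $N$, whereas the stated second moment is proportional to $N$.

In [1, Theorem 2], the restriction on $\mu$ enters only implicitly, through that identity. The following example shows that it cannot be omitted. The example is not used in the proofs.

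**Proposition 1.** (Need for a restriction on $\mu$) *Inequality (10) can fail if admissibility is dropped from Theorem 2.*

*Proof.* Take $N=M=Q=1$, $T=2$, $\bar{\mathbf w}^1=\mathbf 0$, $\eta=1/6$, and $\mu=(d+3)^{-3/2}$. For a unit vector $\mathbf b$ and a uniform sign $\xi$, let

$$
F_1(\mathbf w;\xi)=\tfrac12\langle\mathbf b,\mathbf w\rangle^2+\xi\sqrt{\|\mathbf w\|^2+\tfrac9{16}\mu^2d}.
$$

The other hypotheses hold with $L=\sigma=\kappa=1$, $\sigma_G=0$, and $\mathbf H=\mathbf b\mathbf b^\intercal$. Since $\Delta=0$, $\Theta_2\le\eta/2$, and $\Phi\ge\eta/4$, the right side of (10) is at most $2$. In the first round, $\rho_{1,1}=\frac\mu2\langle\mathbf b,\mathbf v_1\rangle^2+\frac12\xi\sqrt d$. Hence

$$
S_2=\tfrac12\eta^2\,\mathbb E\big[\rho_{1,1}^2\langle\mathbf b,\mathbf v_1\rangle^2\big]\ge\frac d{288},
$$

which exceeds $2$ when $d>576$. ∎

## IV. Conclusion

We derived both convergence bounds for ZorBA from one descent inequality, with the constants of [1]. The block allocation enters only through (1), and the random directions enter only through their length, their second moment, and one scalar fourth moment. The common inequality (11) below is slightly stronger than either bound. In particular, it retains the benefit of averaging $Q$ directions in the dimension-free case.

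## Appendix: Proof of Theorems 1 and 2

For Theorem 1, take $\mathbf H=L\mathbf I$ and $\kappa=d$, so that $\alpha=d$ and (9) holds by smoothness. For Theorem 2, take $\mathbf H$ from Condition 1, so that (9) holds by Lemma 3. In both cases, (6) holds and $\eta L\alpha\le\frac12$. Put $\theta=\eta L\gamma\le\frac12$. We show that

$$
\frac\eta2(1-\theta K)\,S_T\le\frac{2\Delta}{3T}+\eta K(\sigma_G^2+\delta^2)+\frac{\eta\theta}2\Lambda\sigma^2. \tag{11}
$$

Fix a round $t$, and evaluate all gradients at $\bar{\mathbf w}^t$. Write $\mathbf g=\nabla f$ and $\mathbf h_n=\nabla f_n-\mathbf g$, so that $\sum_n\mathbf h_n=\mathbf 0$.

*Bias.* By (1) and $\mathbb E\mathbf P=\mathbf I$,

$$
\mathbb E_t\mathbf z-\mathbf g=\sum_n\big(\mathbf D_n-\tfrac1N\mathbf I\big)\mathbf h_n,\qquad
\sum_n\big(\mathbf D_n-\tfrac1N\mathbf I\big)^2=\sum_n\mathbf D_n^2-\tfrac1N\mathbf I\preceq\tfrac{K-1}N\mathbf I .
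$$

The Cauchy–Schwarz inequality in each coordinate and Assumption 3 give $\|\mathbb E_t\mathbf z-\mathbf g\|^2\le(K-1)\sigma_G^2$. By Lemma 1 and Cauchy–Schwarz again,

$$
\|\mathbb E_t\mathbf u-\mathbf g\|^2\le\big(\sqrt{K-1}\,\sigma_G+\delta\big)^2\le K(\sigma_G^2+\delta^2). \tag{12}
$$

*Curvature.* We have

$$
\begin{aligned}
\mathbb E_t\|\mathbf z\|_{\mathbf H}^2
&\overset{(a)}{=}\mathbb E_t\Big\|\sum_n\mathbf D_n\mathbf P\nabla f_n\Big\|_{\mathbf H}^2+\sum_n\mathbb E_t\|\mathbf D_n\mathbf P(\mathbf g_n-\nabla f_n)\|_{\mathbf H}^2\\
&\overset{(b)}{\le}\gamma L\Big[\Big(\sum_n\lambda_n\|\nabla f_n\|\Big)^2+\Lambda\sigma^2\Big]\\
&\overset{(c)}{\le}\gamma L\big[K(\|\mathbf g\|^2+\sigma_G^2)+\Lambda\sigma^2\big].
\end{aligned} \tag{13}
$$

Here (a) holds because the vectors $\mathbf g_n-\nabla f_n$ are centered and independent of each other and of $\mathbf P$. Step (b) uses the triangle inequality for the seminorm $(\mathbb E_t\|\cdot\|_{\mathbf H}^2)^{1/2}$, Lemma 2, and Assumption 2. Step (c) uses Cauchy–Schwarz, the identity $\sum_n\|\nabla f_n\|^2=N\|\mathbf g\|^2+\sum_n\|\mathbf h_n\|^2$, and Assumption 3.

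*Descent.* Lemma 1 gives $(\eta\|\mathbf u\|-R)_+\le\eta\|\mathbf r\|$, and Young's inequality gives $\|\mathbf u\|_{\mathbf H}^2\le\frac43\|\mathbf z\|_{\mathbf H}^2+4L\|\mathbf r\|^2$. Thus (9) with $\mathbf x=-\eta\mathbf u$ yields

$$
f(\bar{\mathbf w}^{t+1})-f(\bar{\mathbf w}^t)\le-\eta\langle\mathbf g,\mathbf u\rangle+\tfrac23\eta^2\|\mathbf z\|_{\mathbf H}^2+\tfrac52\eta^2L\|\mathbf r\|^2. \tag{14}
$$

For the first and last terms, we use

$$
-\langle\mathbf g,\mathbb E_t\mathbf u\rangle\le-\tfrac34\|\mathbf g\|^2+\|\mathbb E_t\mathbf u-\mathbf g\|^2,\qquad
\eta L\|\mathbf r\|^2\le\tfrac16\delta^2+\tfrac1{30}\theta\Lambda\sigma^2 .
$$

The former is Young's inequality. The latter follows from (4), since $\eta L\le\frac1{2\alpha}\le\frac{d+2}{6d}$ and $\eta L\le\theta$. Taking $\mathbb E_t$ in (14) and inserting (12) and (13), we obtain

$$
\begin{aligned}
\frac4{3\eta}\big(\mathbb E_tf(\bar{\mathbf w}^{t+1})-f(\bar{\mathbf w}^t)\big)
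&\le-\big(1-\tfrac89\theta K\big)\|\mathbf g\|^2+\big(\tfrac43+\tfrac89\theta\big)K\sigma_G^2+\big(\tfrac43K+\tfrac59\big)\delta^2+\theta\Lambda\sigma^2\\
&\le-(1-\theta K)\|\mathbf g\|^2+2K(\sigma_G^2+\delta^2)+\theta\Lambda\sigma^2,
\end{aligned}
$$

where we used $\theta\le\frac12$ and $K\ge1$. Taking expectations, averaging over $t$, and using $f(\bar{\mathbf w}^{T+1})\ge f(\mathbf w^\star)$ proves (11).

*The two bounds.* In Theorem 1, $\gamma=(d+Q-1)/Q$. Hence $\Omega=\frac\eta2(1-3\theta K)\le\frac\eta2(1-\theta K)$, and the last two terms of (11) sum to at most $\Theta_1\Lambda$. This gives (8).

In Theorem 2, $\gamma\le\alpha$. Hence $\Phi=\frac\eta2(1-\eta L\alpha K)\le\frac\eta2(1-\theta K)$, and the last two terms of (11) sum to at most $\Theta_2\Lambda$. Finally, $\eta L\alpha K\le K/(2N^2)\le\frac12$, so $\Phi\ge\eta/4$. Dividing by $\Phi$ gives (10). ∎
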